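# The Generalized Shiryaev-Roberts Test: Exact False Alarm Asymptotics and the Crossover with the GLR Test

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two tests have been proposed for finite-horizon detection of a change in the mean of $\sigma^2$-sub-Gaussian observations. The generalized likelihood ratio (GLR) test takes the largest of the maximized likelihood ratios, and the generalized Shiryaev-Roberts (GSR) test takes their sum. This paper asks which test is faster when both are properly calibrated. The false alarm probability of the GSR test is determined asymptotically, including the constant, and its valid time-varying thresholds are characterized by an integral test. As the change gap $\Delta$ shrinks polynomially with the horizon $T$, the GSR test remains first-order optimal and the GLR test does not. For Gaussian observations, the two latencies cross asymptotically at $(\Delta/\sigma)^2\log T=\kappa$. The constant is explicit: $\kappa\approx1.69$ when the pre-change mean is known, and it is $\sqrt e$ times larger when that mean is unknown.

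## I. Introduction

In quickest change detection (QCD), a stream of observations is monitored for a change in distribution, and the delay in reporting the change is traded against the risk of a false alarm. An account of the subject is given in [1].

Piecewise stationary bandits [2] call for a version of this problem in which the false alarm probability is controlled over a finite horizon, and the delay is measured by a high quantile called the *latency* [3]. For unknown sub-Gaussian distributions, Huang and Veeravalli [4], [5] showed that a GLR test and a GSR test both have latency $O(\log T)$. They calibrate the GSR test by bounding a sum of $n$ terms by $n$ times its largest term. Their GSR test therefore never stops before their GLR test, and the analysis cannot reveal whether summing has any benefit. (The name GSR is also used for an unrelated procedure with a head start [6].)

A fair comparison needs the false alarm law of both statistics. For the GLR statistic, it was found by Siegmund and Venkatraman [7]; see also [8]. For Shiryaev-Roberts statistics built from true or mixture likelihood ratios, it is also classical [9], [10]. The recent detectors of Saha and Ramdas [11], which are first-order optimal for a fixed pair of distributions, likewise sum terms of mean at most one. These analyses do not cover the GSR statistic, whose terms have infinite mean under Gaussian noise. To our knowledge, its false alarm law has not been determined.

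The closest work is that of Chan and Walther [12] on offline detection of a signal on an interval. They show that maximizing over both endpoints is suboptimal for long intervals, and that averaging over both is suboptimal for short ones. A penalty of the type in [13], or a thinned set of intervals, restores optimality. The GSR test sums over one endpoint and maximizes over the other. We show that this combination is first-order optimal without modification, and we find the gap at which it overtakes the GLR test.

Section II sets up the problem. Section III treats a known pre-change mean, and Section IV an unknown one. Section V evaluates the bounds numerically, and Section VI concludes. The theorems are proved in the appendices.

## II. Problem Formulation

The observations $X_1,X_2,\dots$ are independent, with law $f_0$ before the change-point $\nu$ and law $f_1$ from $\nu$ onward. The law $f_i$ has mean $\mu_i$ and is $\sigma^2$-sub-Gaussian, meaning that $\mathbb E e^{\theta(X-\mu_i)}\le e^{\sigma^2\theta^2/2}$ for all $\theta$. The change gap is $\Delta=|\mu_1-\mu_0|>0$. We call $f_0$ *strictly* sub-Gaussian if its variance equals $\sigma^2$. The *Gaussian case* is $f_i=\mathcal N(\mu_i,\sigma^2)$.

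We write $\mathbb P_\nu$ for the law with a change at $\nu$, and $\mathbb P_\infty$ for the law with no change. As in [4], a stopping time $\tau$ must satisfy $\mathbb P_\infty(\tau\le T)\le\delta_{\rm F}$, and its latency is

$$d(\tau)=\min\{d\ge1:\ \mathbb P_\nu(\tau\ge\nu+d)\le\delta_{\rm D}\ \text{ for all } m<\nu\le T-d\}.\tag{1}$$

Here $m$ is the length of an initial window free of changes, with $m=0$ when $\mu_0$ is known. If the condition in (1) holds for $d$, it holds for every larger value.

To cover both small gaps and the small error levels used for bandits, we let $T\to\infty$ with $\Delta/\sigma$ bounded, $\delta_{\rm F},\delta_{\rm D}\le1/4$, and

$$\sigma^2/\Delta^2=T^{\alpha+o(1)},\qquad\delta_{\rm F}=T^{-p+o(1)},\qquad\delta_{\rm D}=T^{-q+o(1)},\tag{2}$$

where $0\le\alpha<1$ and $p,q\ge0$. Define

$$d_s=\frac{2\sigma^2}{\Delta^2}\left(\sqrt s+\sqrt q\right)^2\log T.$$

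Theorem 3 will show that the following requirement cannot be strengthened.

**Property 1.** Under (2), the latency is at most $(1+o(1))\,d_{1+p-\alpha}$.

## III. The GSR Test with Unknown Post-Change Distribution

For $0\le k<n$, let

$$Z_{k,n}=\frac{\sum_{i=k+1}^n(X_i-\mu_0)}{\sigma\sqrt{n-k}},\qquad L_{k,n}=e^{Z_{k,n}^2/2}.$$

Then $L_{k,n}$ is the Gaussian likelihood ratio for a change after time $k$, maximized over the new mean. The statistics of [4] are

$$G_n=\max_{0\le k<n}\log L_{k,n},\qquad W_n=\sum_{k=0}^{n-1}L_{k,n}.$$

For a threshold $\beta$, let $\tau_{\rm GLR}$ be the first $n$ with $G_n\ge\beta(n)$, and let $\tau_{\rm GSR}$ be the first $n$ with $\log W_n\ge\beta(n)$.

We first calibrate the GSR test directly. The proof is in Appendix A.

**Theorem 1 (Finite-sample guarantees).** *For every nondecreasing $\beta\ge1$,*

$$\mathbb P_\infty(\tau_{\rm GSR}\le T)\le\sum_{n=1}^T(3+\log n)\sqrt{\frac{e\beta(n)}2}\;e^{-\beta(n)}.\tag{3}$$

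*In particular, $\mathbb P_\infty(\tau_{\rm GSR}<\infty)\le\delta_{\rm F}$ for the threshold*

$$\beta^*(n)=x_n+\tfrac12\log x_n,\qquad x_n=\log\frac{n(3+\log n)^3}{\delta_{\rm F}}.$$

*For every nondecreasing $\beta$ and integer $w\ge1$, we have $d(\tau_{\rm GSR})\le w-1+\lceil D_w\rceil$, where*

$$D_w=\frac{2\sigma^2}{\Delta^2}\left(\sqrt{(\beta(T)-\log w)_+}+\sqrt{\log(1/\delta_{\rm D})}\right)^2.\tag{4}$$

The coefficient of $\log n$ in $\beta^*$ is $1$, compared with $23/8$ for the GSR threshold in [4]. The integer $w$ enters only the analysis, so it may be chosen according to $\Delta$.

The next theorem, proved in Appendix B, gives the exact behavior. Let

$$\lambda(T,b)=\frac{2}{3\sqrt\pi}\,Te^{-b}\left[b^{3/2}-(b-\log T)^{3/2}\right].$$

**Theorem 2 (False alarm law).**

*(i) Fix $K>1$, and use a constant threshold $b\in[\log T,K\log T]$. As $T\to\infty$, uniformly in $b$ and $f_0$,*

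$$\mathbb P_\infty(\tau_{\rm GSR}\le T)\le(1+o(1))\left(1-e^{-\lambda(T,b)}\right).\tag{5}$$

*Equality holds in (5) if $f_0$ is strictly sub-Gaussian.*

*(ii) Let $\beta$ be nondecreasing, and suppose that*

$$\sum_n(\log n)^{3/2}e^{-\beta(n)}<\infty.\tag{6}$$

*Then for every $\delta_{\rm F}>0$ there is a constant $c$ such that the threshold $\beta+c$ gives $\mathbb P_\infty(\tau_{\rm GSR}<\infty)\le\delta_{\rm F}$ for all $f_0$. If the series diverges, the threshold $\beta$ gives $\mathbb P_\infty(\tau_{\rm GSR}<\infty)=1$ for every strictly sub-Gaussian $f_0$.*

Thus a threshold $\log n+r\log\log n+O(1)$ can serve all horizons if and only if $r>5/2$. No overshoot constant appears in (5), so the law is the same for Gaussian, uniform and symmetric Bernoulli noise of variance $\sigma^2$.

**Corollary 1.** *If $f_0$ is strictly sub-Gaussian and the threshold is a constant $b\to\infty$, then $\tau_{\rm GSR}$ is asymptotically exponential under $\mathbb P_\infty$, and*

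$$\mathbb E_\infty\tau_{\rm GSR}\sim\frac{3\sqrt\pi}{2}\,\frac{e^b}{b^{3/2}}.$$

*Proof.* Let $N$ be the integer part of the right side. For fixed $x>0$, we have $\lambda(\lfloor xN\rfloor,b)\to x$, so $\mathbb P_\infty(\tau_{\rm GSR}>xN)\to e^{-x}$. Restarting the statistic every $N$ steps can only decrease it. Hence $\mathbb P_\infty(\tau_{\rm GSR}>jN)\le\mathbb P_\infty(\tau_{\rm GSR}>N)^j$, which gives uniform integrability. ∎

We now compare the two tests to first order. The proof is in Appendix C.

**Theorem 3 (First-order latency).** *Assume (2).*

*(i) The GSR test with threshold $\beta^*$ satisfies Property 1.*

*(ii) In the Gaussian case, every detector meeting the false alarm constraint has latency at least $(1-o(1))d_{1+p-\alpha}$, even if it knows $T$, $\delta_{\rm D}$, $f_0$ and $f_1$.*

*(iii) In the Gaussian case, every GLR test with a nondecreasing threshold meeting the false alarm constraint has latency at least $(1-o(1))d_{1+p}$.*

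The GSR test is therefore first-order minimax without knowing $T$, $\Delta$ or $\delta_{\rm D}$. At fixed error levels, the GLR test is asymptotically slower by a factor of at least $1/(1-\alpha)$.

When $\alpha=0$, the comparison depends on lower-order terms. Let $Q$ be the standard Gaussian tail function, let $\gamma$ be Euler's constant, and let

$$H=\int_0^\infty x\,\omega(x)^2dx\approx0.86,\qquad\omega(x)=\frac2{x^2}\exp\Big(-2\sum_{n\ge1}\frac{Q(x\sqrt n/2)}{n}\Big).$$

The constant $H$ comes from the false alarm law of the GLR test [7]. The following theorem is proved in Appendix D.

**Theorem 4 (Crossover).** *Consider the Gaussian case with $\delta_{\rm F},\delta_{\rm D}\in(0,1)$ fixed. Let $T\to\infty$ with $\Delta/\sigma$ bounded and $\log(\sigma/\Delta)=o(\log T)$. Give each test a constant threshold for which $\mathbb P_\infty(\tau\le T)\to\delta_{\rm F}$. Then*

$$d(\tau_{\rm GSR})-d(\tau_{\rm GLR})=\frac{2\sigma^2}{\Delta^2}\left[(1+o(1))\log\frac{\Delta^2\log T}{\kappa\,\sigma^2}+o(1)\right],\tag{7}$$

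*where $\kappa=3He^{\gamma-1}\approx1.69$.*

The sum is thus faster when $(\Delta/\sigma)^2\log T$ has a limit below $\kappa$, and the maximum is faster when the limit is above $\kappa$. For a fixed gap, the GSR test loses about $(2\sigma^2/\Delta^2)\log\log T$ observations.

## IV. The GSR Test with Unknown Pre- and Post-Change Distributions

Let $\hat\mu_{i:j}$ be the average of $X_i,\dots,X_j$. For $1\le k<n$, define

$$\tilde Z_{k,n}=\sqrt{\frac{k(n-k)}{n}}\;\frac{\hat\mu_{k+1:n}-\hat\mu_{1:k}}{\sigma},$$

and set $\tilde Z_{n,n}=0$. When $\mu_0$ is unknown, the statistics of [4] are

$$\tilde G_n=\max_{1\le k\le n}\tilde Z_{k,n}^2/2,\qquad\tilde W_n=\sum_{k=1}^ne^{\tilde Z_{k,n}^2/2}.$$

Let $\tilde\tau_{\rm GLR}$ and $\tilde\tau_{\rm GSR}$ be the corresponding stopping times. The four parts of the next theorem are proved in Appendices A to D, alongside Theorems 1 to 4.

**Theorem 5 (Unknown pre- and post-change distributions).** *The following hold for $\tilde\tau_{\rm GSR}$ and $\tilde\tau_{\rm GLR}$.*

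*(i) The bound (3) holds with $e\beta(n)/2$ in place of its square root. The threshold $\tilde\beta^*(n)=x_n+\log x_n$ gives $\mathbb P_\infty(\tilde\tau_{\rm GSR}<\infty)\le\delta_{\rm F}$. If $\tilde D_w:=(1+w/m)^2D_w<m$, then*

$$d(\tilde\tau_{\rm GSR})\le w-1+\left\lceil\frac{m\tilde D_w}{m-\tilde D_w}\right\rceil.$$

*(ii) Theorem 2 holds unchanged.*

*(iii) Theorem 3 holds with $\tilde\beta^*$ in place of $\beta^*$, provided that $m\le T/2$ and $m\Delta^2/(\sigma^2\log T)\to\infty$.*

*(iv) If $T^\zeta\le m\le T^{1-\zeta}$ for a fixed $\zeta\in(0,1/2)$, then Theorem 4 holds with $\kappa$ replaced by $\tilde\kappa=3He^{\gamma-1/2}\approx2.79$.*

The constant changes because of the pre-change window. In Section III the worst change-point is $\nu=1$, and no candidate change-point precedes it. Here there are always candidates on both sides of $\nu$, which helps the sum more than the maximum.

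## V. Numerical Results

The table evaluates the proved bounds at $T=10^5$ and $\delta_{\rm F}=\delta_{\rm D}=0.01$, with $w=\sigma^2/\Delta^2$. For unknown $\mu_0$, we take $m=T-1000$, as in [4]. The entries are rounded values of the formulas; no simulations were run.

| | GLR in [4] | GSR in [4] | GSR here |
|---|---|---|---|
| Threshold at $T$, $\mu_0$ known | 41.8 | 53.3 | 25.7 |
| Latency bound, $\mu_0$ known, $\Delta=\sigma$ | 154 | 185 | 105 |
| Latency bound, $\mu_0$ known, $\Delta=0.1\sigma$ | 15,400 | 18,400 | 9,200 |
| Threshold at $T$, $\mu_0$ unknown | 84.3 | 95.8 | 27.3 |
| Latency bound, $\mu_0$ unknown, $\Delta=\sigma$ | 680 | 773 | 109 |

At this horizon, $\kappa$ and $\tilde\kappa$ correspond to gaps of about $0.38\sigma$ and $0.49\sigma$. These two values are only indicative, since (7) is asymptotic in $\log T$.

## VI. Conclusions

We determined the false alarm law of the GSR test and characterized its valid nondecreasing thresholds. Once calibrated, the test is first-order optimal throughout the regime (2). It overtakes the GLR test at an explicit gap of order $\sigma/\sqrt{\log T}$. The exact crossover was established for Gaussian observations, fixed error levels and constant thresholds. Its location for other distributions, and the efficient computation of the GSR statistic, are not addressed here.

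## References

[1] A. Tartakovsky, I. Nikiforov and M. Basseville, *Sequential Analysis: Hypothesis Testing and Changepoint Detection*. CRC Press, 2014.

[2] L. Besson, E. Kaufmann, O.-A. Maillard and J. Seznec, "Efficient change-point detection for tackling piecewise-stationary bandits," *J. Mach. Learn. Res.*, vol. 23, 2022.

[3] Y.-H. Huang and V. V. Veeravalli, "High probability latency quickest change detection over a finite horizon," *Proc. IEEE ISIT*, 2024.

[4] Y.-H. Huang and V. V. Veeravalli, "Sequential change detection for learning in piecewise stationary bandit environments," arXiv:2501.10974, 2025.

[5] Y.-H. Huang and V. V. Veeravalli, "Finite-horizon quickest change detection balancing latency with false alarm probability," arXiv:2511.12803, 2025.

[6] A. G. Tartakovsky, M. Pollak and A. S. Polunchenko, "Third-order asymptotic optimality of the generalized Shiryaev-Roberts changepoint detection procedures," arXiv:1005.1129, 2010.

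[7] D. Siegmund and E. S. Venkatraman, "Using the generalized likelihood ratio statistic for sequential detection of a change-point," *Ann. Statist.*, vol. 23, pp. 255–271, 1995.

[8] Z. Kabluchko, "Extreme-value analysis of standardized Gaussian increments," arXiv:0706.1849, 2007.

[9] M. Pollak, "Average run lengths of an optimal method of detecting a change in distribution," *Ann. Statist.*, vol. 15, pp. 749–779, 1987.

[10] B. Yakir, "A note on the run length to false alarm of a change-point detection policy," *Ann. Statist.*, vol. 23, pp. 272–281, 1995.

[11] A. Saha and A. Ramdas, "Non-partitioned e-detectors for nonparametric sequential change detection," arXiv:2607.28322, 2026.

[12] H. P. Chan and G. Walther, "Detection with the scan and the average likelihood ratio," *Statist. Sinica*, vol. 23, pp. 409–428, 2013.

[13] L. Dümbgen and V. G. Spokoiny, "Multiscale testing of qualitative hypotheses," *Ann. Statist.*, vol. 29, pp. 124–152, 2001.

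[14] H. Robbins and D. Siegmund, "Boundary crossing probabilities for the Wiener process and sample sums," *Ann. Math. Statist.*, vol. 41, pp. 1410–1429, 1970.

[15] H. Wang and A. Ramdas, "The extended Ville's inequality for nonintegrable nonnegative supermartingales," arXiv:2304.01163, 2023.

[16] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, pp. 2917–2929, 1998.

[17] D. Dufresne, "The distribution of a perpetuity, with applications to risk theory and pension funding," *Scand. Actuar. J.*, pp. 39–79, 1990.

## Appendix A: Proof of Theorems 1 and 5(i)

In all appendices, we normalize so that $\sigma=1$, $\mu_0=0$ and $\mu_1=\Delta$. A pair $(k,n)$ is called a window. Its length is $\ell=n-k$, and its sum is $S_{k,n}=\sum_{i=k+1}^nX_i$. We write $\mathcal F_n=\sigma(X_1,\dots,X_n)$. The positive constants $C$ and $c$ may change from line to line.

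We have $\tilde Z_{k,n}=\sqrt{k/n}\,Z_{k,n}-\sqrt{\ell/n}\,Z_{0,k}$. With $L_{0,0}=1$, it follows that

$$e^{\tilde Z_{k,n}^2/2}\le L_{0,k}L_{k,n},\qquad\tilde W_n\le\sum_{k=0}^{n-1}L_{0,k}L_{k,n},\tag{8}$$

$$|\tilde Z_{k,n}^2-Z_{k,n}^2|\le2\sqrt{\ell/n}\,\big(Z_{k,n}^2+Z_{0,k}^2\big).\tag{9}$$

Our first lemma rests on the flat mixture of Robbins and Siegmund [14]. Its use as a nonintegrable supermartingale is studied in [15].

**Lemma 1.** *Fix $\ell_0\ge1$, and let $V_{k,n}=\min\{Y_{k,n}L_{k,n},c_{k,n}\}$. Suppose that $Y_{k,n}\ge0$ is $\mathcal F_k$-measurable, that $c_{k,n}\ge0$ is a constant, and that both are nonincreasing in $n$. Let $V_n=\sum_{\ell=\ell_0}^nV_{n-\ell,n}$. Then, for $x>0$,*

$$x\,\mathbb P_\infty\Big(\max_{n\le T}V_n\ge x\Big)\le\sum_{n=\ell_0}^T\Big(\mathbb E_\infty V_{n-\ell_0,n}+\sum_{\ell=\ell_0}^n\frac{\mathbb E_\infty V_{n-\ell,n}}{2\ell}\Big).$$

*Proof.* We have

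$$L_{k,n}=\sqrt{\frac{\ell}{2\pi}}\int_{\mathbb R}e^{\theta S_{k,n}-\theta^2\ell/2}d\theta.$$

Tonelli's theorem and sub-Gaussianity give $\mathbb E_\infty[L_{k,n+1}\mid\mathcal F_n]\le\sqrt{1+1/\ell}\,L_{k,n}$. By Jensen's inequality,

$$\mathbb E_\infty[V_{k,n+1}\mid\mathcal F_n]\le\Big(1+\frac1{2\ell}\Big)V_{k,n}.$$

The conditional mean of $V_{n+1}-V_n$ is therefore at most that of the entering term, plus $\sum_\ell V_{n-\ell,n}/(2\ell)$. These bounds are nonnegative. Summing them up to the first crossing of $x$, or up to $T$, proves the claim. ∎

**Lemma 2.** *Let $Z,Z'$ be independent, centered and $1$-sub-Gaussian. For $y\ge1$,*

$$\mathbb E\min\{e^{Z^2/2},e^y\}\le\sqrt{2ey},\qquad\mathbb E\min\{e^{(Z^2+Z'^2)/2},e^y\}\le ey.$$

*As $y\to\infty$, the first expectation is at most $(2+o(1))\sqrt{y/\pi}$, uniformly in the law of $Z$.*

*Proof.* For $0<u\le1$, we have $\min\{x,e^y\}\le x^{1-u}e^{uy}$. Averaging $e^{\theta Z}$ over $\theta\sim\mathcal N(0,1-u)$ shows that $\mathbb Ee^{(1-u)Z^2/2}\le u^{-1/2}$. The choices $u=1/(2y)$ and $u=1/y$ give the two bounds.

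For the last claim, let $r=\sqrt{2y}+y^{1/4}$ and

$$g(z)=\frac1{\sqrt{2\pi}}\int_{-r}^re^{\theta z-\theta^2/2}d\theta.$$

The function $g$ increases with $|z|$. It is at least $(1-2Q(y^{1/4}))e^{z^2/2}$ for $|z|\le\sqrt{2y}$. Hence $g(z)\ge(1-o(1))\min\{e^{z^2/2},e^y\}$ for all $z$, while $\mathbb Eg(Z)\le2r/\sqrt{2\pi}$. ∎

*False alarms.* Apply Lemma 1 with $\ell_0=x=c_{k,n}=1$. For $W_n$, take $Y_{k,n}=e^{-\beta(n)}$. For $\tilde W_n$, take $Y_{k,n}=L_{0,k}e^{-\beta(n)}$ and use (8). In both cases an alarm at time $n$ implies $V_n\ge1$. Since $1+\sum_{\ell\le n}1/(2\ell)\le(3+\log n)/2$, Lemma 2 gives (3) and its counterpart.

Both $\beta^*(n)$ and $\tilde\beta^*(n)$ are at most $(1+1/e)x_n$. For these thresholds, each bound is therefore at most

$$\frac{e+1}2\sum_{n\ge1}\frac{\delta_{\rm F}}{n(3+\log n)^2}\le\frac{e+1}{2}\Big(\frac19+\frac13\Big)\delta_{\rm F}<\delta_{\rm F}.$$

*Latency.* Let $d$ be the claimed bound, and let $n=\nu+d-1$. Let $\bar Z$ be the average of $Z_{k,n}$, or of $\tilde Z_{k,n}$, over $\nu-1\le k\le\nu+w-2$. By convexity, the GSR statistic at time $n$ is at least $we^{\bar Z^2/2}$. Each $Z_{k,n}$ and $\tilde Z_{k,n}$ is a linear form in the observations with a unit coefficient vector, so $\bar Z$ is $1$-sub-Gaussian. For these $k$,

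$$\mathbb E_\nu Z_{k,n}\ge\Delta\sqrt{d-w+1}\ge\Delta\sqrt{D_w}$$

in the first case. In the second case,

$$\mathbb E_\nu\tilde Z_{k,n}=\Delta\frac{\nu-1}{k}\Big(\frac1k+\frac1{n-k}\Big)^{-1/2}\ge\frac{\Delta m}{m+w}\Big(\frac1m+\frac1{d-w+1}\Big)^{-1/2}\ge\Delta\sqrt{D_w}.$$

If no alarm has occurred by time $n$, then $\bar Z<\sqrt{2(\beta(T)-\log w)_+}$. By (4), this puts $\bar Z$ at least $\sqrt{2\log(1/\delta_{\rm D})}$ below its mean, which has probability at most $\delta_{\rm D}$. ∎

## Appendix B: Proof of Theorems 2 and 5(ii)

We first bound all windows simultaneously. We then prove the upper bound with Lemma 1, and the lower bound by comparison with a mixture Shiryaev-Roberts statistic. All probabilities in this appendix are under $\mathbb P_\infty$.

**Lemma 3.** *For an interval $J$ of times, an integer $s\ge1$, and $y\ge1$,*

$$\mathbb P\big(\exists\,(k,n):\ n\in J,\ s\le\ell<2s,\ Z_{k,n}^2/2\ge y\big)\le C(1+|J|/s)\,y^2e^{-y}.$$

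*Proof.* For each such window, $[k,n]$ contains a multiple $g$ of $s$. At most $|J|/s+3$ multiples are needed. Fix $g$ and $\theta$, and split $\theta S_{k,n}-\theta^2\ell/2$ at $g$. By Ville's inequality, the suprema of the two parts over $k\le g$ and $n\ge g$ are dominated by independent standard exponential variables. Their sum reaches $y-1$ with probability at most $ye^{1-y}$.

Suppose that $Z_{k,n}^2/2\ge y$ and that $\theta$ has the sign of $S_{k,n}$. Then

$$\theta S_{k,n}-\theta^2\ell/2\ge y-\tfrac\ell2\big(|\theta|-\sqrt{2y/\ell}\big)^2.$$

This is at least $y-1$ for some $\theta=\pm j/\sqrt s$ with integer $1\le j\le\sqrt{2y}$. A union bound over $g$ and $\theta$ completes the proof. ∎

Set

$$A=e^b,\quad\eta=T/A\le1,\quad\varepsilon=b^{-1/8},\quad h=\lfloor Te^{-b^{1/4}}\rfloor,\quad n_0=T/b^3.$$

Then $\lambda=\eta I$, where

$$I=\int_0^{\log T}\sqrt{(b-u)/\pi}\,du\asymp b^{3/2}.$$

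As in the analysis of the average likelihood ratio in [12], we truncate at a level that depends on the window length. Let $y_\ell=b-\log\ell+4\log b$. Let $\mathcal E$ be the event that $Z_{k,n}^2/2\le y_{n-k}$ for all $0\le k<n\le T$. Applying Lemma 3 with $y=y_{2s}$ and summing over dyadic $s\le T$ gives

$$\mathbb P(\mathcal E^c)\le C\eta/b=o(\min\{\lambda,1\}).\tag{10}$$

On $\mathcal E$, inequality (9) gives

$$|\tilde Z_{k,n}^2-Z_{k,n}^2|=o(\varepsilon)\quad\text{uniformly for }n_0<n\le T,\ \ell\le h.\tag{11}$$

### Upper bound

The bound (5) is trivial if $\lambda\to\infty$. By passing to subsequences, we may assume that $\lambda$ is bounded.

By Appendix A, an alarm by time $n_0$ has probability at most $C\eta/b$. For the long windows, apply Lemmas 1 and 2 with $\ell_0=h+1$, $Y_{k,n}=L_{0,k}$ and $c_{k,n}=A$:

$$\mathbb P\Big(\max_{n\le T}\sum_{k<n-h}L_{0,k}L_{k,n}\ge\varepsilon A\Big)\le\frac{C\eta b\log(T/h)}{\varepsilon}\le C\eta b^{11/8}=o(\lambda).$$

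For the short windows, define

$$U_n=\sum_{\ell\le\min\{h,n\}}\min\{L_{n-\ell,n},e^{y_\ell}\}.$$

By (8), (10) and (11), outside an event of probability $o(\lambda)$, an alarm of either GSR test requires $U_n\ge(1-3\varepsilon)A$ for some $n\le T$.

Over $N$ consecutive times, $U_n$ involves at most $N+h$ observations. The probability that it reaches this level during those times is at most

$$\begin{aligned}&\frac{N+h}{(1-3\varepsilon)A}\Big(\sqrt{2ey_1}+\sum_{\ell\le h}\frac{\mathbb E\min\{L_{0,\ell},e^{y_\ell}\}}{2\ell}\Big)\\&\qquad\overset{(a)}\le(1+o(1))\frac{N+h}{A}\Big(C\sqrt b+\sum_{\ell\le h}\frac{\sqrt{y_\ell/\pi}}{\ell}\Big)\overset{(b)}\le(1+o(1))\frac{N+h}T\lambda.\end{aligned}\tag{12}$$

The first expression comes from Lemma 1, with $c_{k,n}=0$ for $\ell>h$. Step (a) uses the last part of Lemma 2 and $y_\ell\ge4\log b$. Step (b) holds because the sum is at most $I+O(b\sqrt{\log b})$.

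Divide the horizon into at most $b+1$ blocks of length at most $\lceil T/b\rceil$. By (12), the first $h$ times of all blocks together contribute $O(\lambda bh/T)=o(\lambda)$. At the remaining times, $U_n$ depends only on the observations in its own block. The corresponding crossing events are independent, and each has probability at most $(1+o(1))\lambda/b$. This proves (5).

### Lower bound

**Lemma 4.** *If $f_0$ has variance one, then*

$$\mathbb P\Big(\max_{n\le h}W_n\ge(1+2\varepsilon)A\Big)\ge(1-o(1))\,hI/A.$$

*Proof.* Let $\psi(\theta)=\log\mathbb Ee^{\theta X_1}$ and $\theta_0=b/\sqrt h$. Define the measure

$$\Pi(d\theta)=\sqrt{\frac{b+\log\theta^2}{\pi}}\,\frac{d\theta}{|\theta|}\qquad\text{on }\theta_0\le|\theta|\le b^{-2}.$$

The substitution $u=-\log\theta^2$ shows that its mass is $|\Pi|=(1-o(1))I$. Let

$$F_{k,n}=\int e^{\theta S_{k,n}-\ell\psi(\theta)}\Pi(d\theta),\qquad R_n=\sum_{k=0}^{n-1}F_{k,n}.$$

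*Step 1: comparison of $R_n$ and $W_n$.* Suppose that $n\le h$ and $W_n\le2A$. We have $e^x\ge1+x+x^2/2+x^3/6$ and $|\mathbb EX_1^3|\le C$. Hence $\psi(\theta)\ge\rho\theta^2/2$ on the support of $\Pi$, where $\rho=1-Cb^{-2}$.

For a window $(k,n)$, put $z=|S_{k,n}|/\sqrt{\rho\ell}$ and $B=b-\log(\rho\ell)\ge b^{1/4}$. Since $L_{k,n}\le2A$, we have $z\le2\sqrt b$ and $e^{z^2/2}=(1+o(1))L_{k,n}$. Substituting $x=\pm\theta\sqrt{\rho\ell}$ gives

$$F_{k,n}\le e^{z^2/2}\int e^{-(x-z)^2/2}\sqrt{\frac{B+\log x^2}{\pi}}\,\frac{dx}{|x|},\tag{13}$$

where the integral is over the image of the support of $\Pi$. There are two cases.

If $z^2/2\le B-3\log b$, then $F_{k,n}\le|\Pi|e^{z^2/2}\le CAb^{-3/2}/\ell$. These terms sum to $o(A)$.

Otherwise, $z\ge b^{1/8}$ for large $b$. For $|x-z|\le\log b$, we then have $|x|\sim z$ and $B+\log x^2\le(1+o(1))z^2/2$. This range contributes at most $1+o(1)$ to the integral in (13). The remaining range contributes at most $|\Pi|e^{-(\log b)^2/2}=o(1)$. Thus $F_{k,n}\le(1+o(1))L_{k,n}$.

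Together, the two cases give $R_n\le(1+o(1))W_n+o(A)$, with deterministic error terms. Hence there is a level $A_1=(1+o(1))A$ such that, for $n\le h$, the inequality $R_n\ge A_1$ implies $W_n\ge(1+2\varepsilon)A$.

*Step 2: the crossing probability of $R_n$.* Let $\tau_R$ be the first $n$ with $R_n\ge A_1$, and let $P=\mathbb P(\tau_R\le h)$. Since $R_n-n|\Pi|$ is a martingale,

$$h|\Pi|(1-P)\le\mathbb E[R_{\tau_R};\tau_R\le h]+\mathbb E[R_h;\tau_R>h].\tag{14}$$

We have $R_n\le(R_{n-1}+|\Pi|)e^{|X_n|/b^2}$ and $\mathbb E[e^{|X_1|};|X_1|>b]\le Ce^{-b^2/4}$. The first term on the right of (14) is therefore at most

$$(A_1+|\Pi|)\big(e^{1/b}P+Che^{-b^2/4}\big)=(1+o(1))AP+o(1).$$

The second term is at most $\sum_{\ell\le h}\mathbb E\min\{F_{0,\ell},A_1\}$. Each summand is at most $|\Pi|$, so the lengths $\ell<100h/b$ contribute $o(h|\Pi|)$.

For the other lengths, $\theta_0^2\ell\ge100b$. The event $|S_{0,\ell}|>\theta_0\ell/4$ has probability at most $2e^{-3b}$. Off this event, $F_{0,\ell}\le|\Pi|e^{-\theta_0^2\ell/8}\le|\Pi|e^{-12b}$. These lengths contribute $o(1)$ in total.

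Since $h|\Pi|\to\infty$ and $h|\Pi|=o(A)$, inequality (14) yields $P\ge(1-o(1))h|\Pi|/A$. ∎

Place $(1-o(1))T/h$ disjoint blocks of length $h$ in $(n_0,T]$. Call a block *successful* if the statistic $W$, computed from that block alone, reaches $(1+2\varepsilon)A$. By independence and Lemma 4, some block is successful with probability at least $1-e^{-(1-o(1))\lambda}$. On $\mathcal E$, by (11), both $W_n$ and $\tilde W_n$ reach $A$ in a successful block. Together with (10), this proves equality in (5).

### The integral test

Let $s_j=2^jj^{3/2}e^{-\beta(2^j)}$. Since $\beta$ is nondecreasing, (6) is equivalent to $\sum_js_j<\infty$.

Suppose that the series converges. Apply (5) with $T=2^{j+1}$ and $b=\min\{\beta(2^j),2\log T\}$, which is at least $\log T$ for large $j$. A crossing in $(2^j,2^{j+1}]$ has probability at most $C(s_j+j^{3/2}2^{-j})$, uniformly in $f_0$. Choose $j_0$ so that these bounds sum to at most $\delta_{\rm F}/2$ over $j\ge j_0$. By Appendix A, adding a large constant to $\beta$ makes the probability of an alarm by time $2^{j_0}$ at most $\delta_{\rm F}/2$.

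Suppose that the series diverges. Take $T=2^j$ and $b=\max\{\beta(T),\log T+\log\log T\}$. Discard those $j$ with $b>2\log T$, which contribute a finite amount to $\sum_js_j$. For each remaining large $j$, place disjoint blocks of length $h$ in $(T/2,T]$. By Lemma 4, one of them is successful with probability at least $c\min\{s_j,1\}$. These events are independent over $j$, so infinitely many occur almost surely. By (10), $\mathbb P(\mathcal E^c)\le C/j^2$, so $\mathcal E$ fails for only finitely many $j$. Both GSR tests therefore stop almost surely. ∎

## Appendix C: Proof of Theorems 3 and 5(iii)

For part (i), use the latency bounds of Appendix A with $w=\lceil\Delta^{-2}\rceil$. Both thresholds equal $(1+p+o(1))\log T$ at time $T$, and $\log w=(\alpha+o(1))\log T$. Thus $D_w\sim d_{1+p-\alpha}$ and $w=o(D_w)$. When $\mu_0$ is unknown, we also have $D_w=o(m)$. Property 1 follows.

For the lower bounds, fix $\varepsilon\in(0,1)$. We use the Neyman-Pearson lemma in the following form. Consider two Gaussian laws with identity covariance whose means are at distance $t$. A possibly randomized event of probability at least $1-Q(u)$ under one law has probability at least $Q(t-u)$ under the other. We also note that, for large $T$,

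$$\tfrac34\,Q\big((1-\varepsilon)\sqrt{2q\log T}\big)>\delta_{\rm D}.\tag{15}$$

For $q=0$, this holds because $3/8>1/4$.

*Part (ii).* We follow the block argument of [16] and [3]. Let $d=\lfloor(1-\varepsilon)^2d_{1+p-\alpha}\rfloor$. There are $N=T^{1-\alpha+o(1)}$ disjoint blocks $[\nu,\nu+d)$ in $(T/2,T)$. One of them satisfies

$$\mathbb P_\infty(\tau<\nu+d\mid\tau\ge\nu)\le2\delta_{\rm F}/N=:Q(u),$$

where $u\sim\sqrt{2(1+p-\alpha)\log T}$. The observations before $\nu$ have the same law under $\mathbb P_\nu$ and $\mathbb P_\infty$, so they act only as a randomization. Hence

$$\mathbb P_\nu(\tau\ge\nu+d)\ge\tfrac34\,Q(\Delta\sqrt d-u)>\delta_{\rm D},$$

where the last step uses (15).

*Part (iii).* This is a sequential counterpart of [12, Theorem 1]. Let $J\subseteq\{1,\dots,T\}$ be an interval of $d$ times. Summing Lemma 3 over dyadic lengths shows that, outside an event of $\mathbb P_\infty$-probability $O(1/\log T)$,

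$$\begin{aligned}Z_{k,n}^2/2&\le\log(1+2d/\ell)+4\log\log T&&\text{for all }n\in J,\ k<n,\\Z_{0,k}^2/2&\le4\log\log T&&\text{for all }1\le k\le T.\end{aligned}\tag{16}$$

Let $r=\lfloor T/2\rfloor$, $\nu=r+1$ and $a=\sqrt{2(1+p)\log T}$. Under $\mathbb P_\infty$, each of the sequences $(Z_{n-1,n})_{n\ge2}$ and $(\tilde Z_{n-1,n})_{n\ge2}$ is i.i.d. standard Gaussian. The false alarm constraint and the monotonicity of $\beta$ give

$$\Big(1-2Q\big(\sqrt{2\beta(r)}\big)\Big)^{r-1}\ge1-\delta_{\rm F}.$$

Consequently, $\sqrt{2\beta(n)}\ge(1-o(1))a$ for all $n\ge r$.

Let $d=\lfloor(1-\varepsilon)^2d_{1+p}\rfloor$. Let $\mathbb P'$ be the law with a change of size $\Delta'=\min\{\Delta,(1-\varepsilon)a/\sqrt d\}$ at $\nu$. For $r<n\le r+d$, the means of $Z_{k,n}$ and $\tilde Z_{k,n}$ under $\mathbb P'$ are at most $\Delta'\sqrt{\min\{\ell,d\}}$ in absolute value. Their centered parts are bounded by (8) and (16).

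- If $\ell\ge d/\log T$, the mean is at most $(1-\varepsilon)a$, and the centered part is $O(\sqrt{\log\log T})$.
- If $\ell<d/\log T$, the mean is $O(1)$, and the centered part is at most $\sqrt{2(\alpha+o(1))\log T}$ in absolute value.

Since $\alpha<1$, neither kind of window reaches the threshold. Also, $\mathbb P'(\tau\le r)\le1/4$. Thus $\mathbb P'(\tau\ge\nu+d)\ge1/2$ for large $T$. The Neyman-Pearson bound and (15) now give

$$\mathbb P_\nu(\tau\ge\nu+d)\ge Q\big((\Delta-\Delta')\sqrt d\big)\ge Q\big((1-\varepsilon)\sqrt{2q\log T}\big)>\delta_{\rm D}.\qquad∎$$

## Appendix D: Proof of Theorems 4 and 5(iv)

We determine the thresholds, analyze the statistics near the change, and then solve for the latencies.

### The thresholds

We use [7, Theorem 1], whose one-sided version is also proved in [8, Theorem 1.3]. For standard Gaussian observations and fixed $x$, it gives

$$\mathbb P_\infty\Big(\max_{n\le T}G_n<\log T+\tfrac12\log\log T+x\Big)\to\exp\big(-He^{-x}/\sqrt\pi\big).\tag{17}$$

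The same limit holds for $\tilde G_n$. To see this, use the notation of Appendix B, with $b$ equal to the level in (17). Times $n\le n_0$ are negligible for both statistics by Appendix A, since a maximum is at most the corresponding sum. With probability tending to one, windows with $\ell>h$ have log-likelihood ratios $O(b^{1/4})$, by (8), (10) and the second line of (16). All other windows satisfy (11).

Let $\lambda_0=-\log(1-\delta_{\rm F})$. By (17) and Appendix B, the thresholds in both settings are

$$\begin{aligned}b_G&=\log T+\tfrac12\log\log T+\log\frac{H}{\sqrt\pi\lambda_0}+o(1),\\b_W&=\log T+\tfrac32\log\log T+\log\frac{2}{3\sqrt\pi\lambda_0}+o(1).\end{aligned}\tag{18}$$

### The statistics near the change

Let $X_i\sim\mathcal N(\Delta\mathbf 1\{i>0\},1)$ be independent for $-d<i\le d$. For $k_0\in\{0,-d\}$, define

$$M_G=\max_{1\le n\le d}\ \max_{k_0\le k<n}\log L_{k,n},\qquad M_W=\max_{1\le n\le d}\log\Big(\Delta^2\sum_{k_0\le k<n}L_{k,n}\Big),$$

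$$(e_G,e_W)=\begin{cases}(2,\ 1+\gamma+\log2),&k_0=0,\\(5/2,\ 2+\gamma+\log2),&k_0=-d.\end{cases}$$

**Lemma 5.** *Suppose that $a\to\infty$, that $\log d=o(a^2)$, and that $\Delta$ and $x=\Delta\sqrt d-a$ are bounded. Then, for $i\in\{G,W\}$,*

$$\mathbb P(M_i<a^2/2)=Q\big(x+O(1/a)\big).$$

*If also $\Delta\to0$, the term $O(1/a)$ equals $(e_i+o(1))/a$.*

*Proof.* The variable $Z_{0,d}$ has law $\mathcal N(a+x,1)$. Condition on $Z_{0,d}=z$ with $|z-a|\le\sqrt a$; the other values have probability $o(1/a)$. Put $\theta=z/\sqrt d\sim\Delta$ and $\xi=M_i-z^2/2$. For a window $(k,n)$, let

$$s=\theta^2k,\qquad t=\theta^2(d-n),\qquad v=z^2-s_+-t,$$

where $s_\pm=\max\{\pm s,0\}$. Conditionally, we may write $\theta S_{k,n}=v+U(s)+V(t)$. Here $U$ is a Brownian bridge on $[0,z^2]$ and an independent Brownian motion on the negative axis, and $V(t)=-U(z^2-t)$. Thus

$$Z_{k,n}^2=\frac{(v+U(s)+V(t))^2}{v+s_-}.\tag{19}$$

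*Step 1: a uniform bound on $\xi$.* The variance of $U(s)+V(t)$ is at most $v+s_-$. Outside an event of conditional probability at most $4d^2e^{-z^2/200}=o(1/a)$, every window therefore satisfies

$$|U(s)+V(t)|\le\tfrac z{10}\sqrt{v+s_-}.$$

Assume that this holds. Windows with $v\le z^2/2$ have $|Z_{k,n}|\le0.81z$, so their likelihood ratios sum to $o(e^{z^2/2})$. For the other windows, $s_-\le2v$, and hence $v^2/(v+s_-)\le v-s_-/3$. Expanding (19) gives

$$\frac{Z_{k,n}^2-z^2}2\le2|U(s)|+2|V(t)|-\frac{|s|+t}6\le\Gamma-\frac{|s|+t}{12},\tag{20}$$

where

$$\Gamma=\sup_s\big(2|U(s)|-|s|/12\big)+\sup_t\big(2|V(t)|-t/12\big).$$

A Brownian motion, or a bridge of any length, crosses the line $u+cs$ with probability at most $e^{-2cu}$ for $u,c>0$. So $\Gamma$ has an exponential tail, uniformly in $z$.

By (20), $\xi\le\Gamma+C$ for both statistics. For $M_G$, the window $(0,d)$ gives $\xi\ge0$. For $M_W$, there are at least $\theta^{-2}$ windows with $t=0$ and $0\le s\le1$. Each has $(Z_{k,n}^2-z^2)/2\ge U(s)-s/2\ge-\Gamma-1$. Hence $|\xi|\le\Gamma+C$ in both cases.

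*Step 2: the limit of $\xi$ when $\Delta\to0$.* The mesh $\theta^2$ tends to zero. On compact sets, $(U,V)$ converges in law to a two-sided Brownian motion and an independent Brownian motion. On such sets, (19) gives

$$(Z_{k,n}^2-z^2)/2=U(s)-|s|/2+V(t)-t/2+o_{\mathbb P}(1).$$

By (20), large values of $|s|+t$ are uniformly negligible. Thus $\xi$ converges in law to $\xi_G$ or $\xi_W$, where

$$\xi_G=\sup_s\big(U(s)-|s|/2\big)+\sup_{t\ge0}\big(V(t)-t/2\big),$$

$$\xi_W=\log\int e^{U(s)-|s|/2}ds+\sup_{t\ge0}\big(V(t)-t/2\big).$$

Here $s$ ranges over $[0,\infty)$ if $k_0=0$, and over $\mathbb R$ if $k_0=-d$.

Let $E_1,E_2$ be independent standard exponential variables. Each supremum over a half-line has the law of $E_1$. By Dufresne's identity [17], each integral over a half-line has the law of $2/E_1$. We have $\mathbb E\max\{E_1,E_2\}=3/2$, $\mathbb E\log E_1=-\gamma$ and $\mathbb E\log(E_1+E_2)=1-\gamma$. The last two give

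$$\mathbb E\log(2/E_1)=\gamma+\log2,\qquad\mathbb E\log(2/E_1+2/E_2)=1+\gamma+\log2.$$

Therefore $\mathbb E\xi_i=e_i$ in all four cases.

*Step 3: removing the conditioning.* Let $\phi$ be the standard Gaussian density, and change variables to $u=(a^2-z^2)/2$. Since $\mathbb P(Z_{0,d}<a)=Q(x)$,

$$\mathbb P(M_i<a^2/2)-Q(x)=\int\big[\mathbb P(\xi<u\mid z)-\mathbf 1\{u>0\}\big]\frac{\phi(z-a-x)}{z}\,du+o(1/a),$$

where the integral is over $|z-a|\le\sqrt a$. The exceptional event of Step 1 contributes $o(1/a)$. Apart from that event, the bracket is bounded by $Ce^{-c|u|}$, so the right side is $O(1/a)$. If $\Delta\to0$, dominated convergence shows that it equals $-\phi(x)(\mathbb E\xi_i+o(1))/a$. Since $x$ is bounded, both claims follow. ∎

### The latencies

Put $a_G^2=2b_G$ and $a_W^2=2(b_W+\log\Delta^2)$. Both are asymptotic to $2\log T$. For the test indexed by $i$, consider integers $d$ with $\Delta\sqrt d-a_i$ bounded. Then $d=T^{o(1)}$.

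Suppose first that $\mu_0$ is known. Discarding the windows with $k<\nu-1$ can only delay the alarm. Hence $\mathbb P_\nu(\tau\ge\nu+d)$ is largest at $\nu=1$, where it equals $\mathbb P(M_i<a_i^2/2)$ with $k_0=0$.

Suppose next that $\mu_0$ is unknown. Let $r=\nu-1\ge m$, and consider the windows with $r<n\le r+d$ and $k\ge r-d$. They satisfy $\ell/n\le T^{-\zeta+o(1)}$. By a union bound, all of the associated $Z_{k,n}$ and $Z_{0,k}$ are $O(a_i)$ outside an event of probability $o(1/a_i)$. By (9), $\tilde Z_{k,n}^2=Z_{k,n}^2+o(1)$ for these windows. Thus, uniformly in $\nu$ and with $k_0=-d$,

$$\mathbb P_\nu(\tau\ge\nu+d)\le\mathbb P\big(M_i<a_i^2/2+o(1)\big)+o(1/a_i).\tag{21}$$

The reverse inequality holds at $\nu=m+1$. Indeed, an alarm by time $m$ has probability at most $T^{-\zeta+o(1)}$ by Appendix A. It remains to control the windows with $k<r-d$. By (8) and (16), their centered parts are $O(\sqrt{\log\log T})$ outside an event of probability $O(1/\log T)=o(1/a_i)$. Their means are at most $\Delta(n-r)/\sqrt\ell$. This is at most $\Delta\sqrt{d/2}$, and it is $O(1)$ when $\ell\ge d\log T$. At each $n$, their likelihood ratios therefore sum to at most

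$$(d\log T)\,T^{1/2+o(1)}+mT^{o(1)}=o(T).$$

This is negligible compared with $e^{b_i}$, which proves the reverse of (21).

A change of $o(1)$ in $a_i^2/2$ does not affect the conclusion of Lemma 5. In both settings, that lemma thus gives the worst-case probability of late detection.

Assume that $\Delta\to0$, and let $x_0=Q^{-1}(\delta_{\rm D})$. Changing $d$ by one changes $\Delta\sqrt d$ by $O(\Delta^2/a_i)=o(1/a_i)$. Since the condition in (1) is monotone in $d$, the latency $d^{(i)}$ satisfies

$$\Delta\sqrt{d^{(i)}}=a_i+x_0-\frac{e_i+o(1)}{a_i}.$$

Squaring and subtracting gives

$$\begin{aligned}\frac{\Delta^2}2\big(d^{(W)}-d^{(G)}\big)&=\frac{a_W^2-a_G^2}{2}\Big(1+\frac{2x_0}{a_W+a_G}\Big)-(e_W-e_G)+o(1)\\&\overset{(a)}=(1+o(1))\log\frac{2\Delta^2\log T}{3H}-(e_W-e_G)+o(1),\end{aligned}$$

where step (a) uses (18). The difference $e_W-e_G$ is $\log2+\gamma-1$ when $\mu_0$ is known, and $\log2+\gamma-\frac12$ when it is unknown. This proves (7) with $\kappa$ and $\tilde\kappa$, respectively.

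If $\Delta$ is bounded away from zero, the first claim of Lemma 5 gives the same calculation with an additive error $O(1)$. The logarithm in (7) then tends to infinity and absorbs this error. The general case follows by passing to subsequences. ∎
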